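# Data Segmentation Without Model Fitting: The Optimal Number of Inspection Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MOSUM-score procedure segments a time series by evaluating an estimating function at an inspection parameter and scanning the transformed series for mean changes. It avoids local model fits, but a given inspection parameter can be blind to a change. We study how many inspection parameters remove this defect when the estimating function is analytic in the parameter. We draw them at random from a *complex* neighbourhood of the parameter space, before seeing the data. For a bounded number of changes among $n$ observations, $O(\log\log n)$ of them give the minimax detection and localization rates, each change being measured by its signal at the best real inspection parameter. No estimator is computed, and the model may be misspecified, non-convex or non-identifiable. The order $\log\log n$ is necessary for every procedure that accesses the data through the estimating function, even if its inspection parameters are data-driven. With real inspection parameters, a power of $\log n$ is necessary. For $q$ changes polynomially above the detection boundary and a $p$-dimensional parameter, the optimal number is of order $(\log q)^{p/(p+1)}$.

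## 1 Introduction

Data segmentation aims at estimating the number and the locations of structural breaks in a time series. For changes in the mean the problem is well understood. A jump of size $\Delta$ at distance $L$ from its neighbours can be found once $\Delta^2L$ exceeds a multiple of $\log n$, and it can be located within $O_P(\Delta^{-2})$. Neither order can be improved in the worst case (Wang et al., 2020; Verzelen et al., 2023). Moving sum (MOSUM) procedures attain these rates (Eichinger and Kirch, 2018; Cho and Kirch, 2022).

In non-linear models the main obstacle is that the model has to be fitted on many stretches of data. Qian et al. (2023) reuse fits across stretches, Li and Zhang (2024) replace them by gradient updates, and Liu et al. (2021) test for a change with the score of one fitted model.

Kirch and Reckruehm (2024) treat general estimating functions $H(x,\theta)$ and propose two methods. Their MOSUM-Wald procedure compares local estimators. It is expensive and requires an identifiable parameter, which rules out neural networks. Their MOSUM-score procedure scans the series $H(\mathbb X_t,\tilde\theta)$ for one *inspection parameter* $\tilde\theta$. It is cheap, but it only finds changes that move the mean of this series. They show that a global estimator reveals at least one change, and they suggest combining several data-driven inspection parameters to find the others. This leaves open how many are needed, and whether the score approach can reach the power of the Wald approach without fitting at all.

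We answer both questions for analytic estimating functions. The size $\Delta$ of a change is the largest jump in the mean of $H(\mathbb X_t,\theta)$ over the whole parameter space. For well-identified models this dominates the change in the parameter. Writing $\tau=C\sqrt{\log n/L}$ for the detection boundary, we prove matching upper and lower bounds in the following cases.

| Changes to be found | Order of the number of inspection parameters |
|---|---|
| boundedly many, $\Delta\ge\tau$ | $\log\log n$ |
| boundedly many, $\Delta\ge n^{\eta}\tau$, $\eta$ small | $\log(1/\eta)$ |
| $q\le n^{1-c}$, $\Delta\ge n^{\eta}\tau$, $\eta$ small and fixed | $(\log q)^{p/(p+1)}$ |

The upper bounds use random complex inspection parameters that do not depend on the data. The lower bounds allow arbitrary data-driven choices. Both features of the construction matter. In the first row, real inspection parameters would have to number at least $(\log n)^{p/(p+1)-o(1)}$, and a fixed non-random set would need order $(\log n)^p$ points.

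That a generic real evaluation of an analytic function reveals a fixed alternative is the basis of the tests of Bierens (1990), Stinchcombe and White (1998) and Chwialkowski et al. (2015). This principle does not say how much signal is retained. For analytic families with $r$ parameters, $2r+1$ generic evaluations identify a member (Sontag, 2002), and Grohs and Trödler (2026) give a stable version for tanh networks. Under misspecification the signals form an infinite-dimensional family, so these results do not apply.

Our analysis uses the classical fact that a subharmonic function of moderate growth cannot be positive on only a very thin set; see Domar (1957), Edrei and Erdős (1985) and Nazarov et al. (2005). To our knowledge, complex inspection parameters and the bounds in the table are new.

Section 2 describes the model, the algorithm and examples. Section 3 proves detectability, consistency and localization rates under high-level assumptions, which Section 4 verifies for mixing time series. Section 5 contains the lower bounds and Section 6 concludes. All proofs are in the appendix.

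## 2 Data Segmentation Based on Complex Inspection Parameters

### 2.1 Model and MOSUM-Score Statistics

We observe
$$\mathbb X_t=\mathbb X_t^{(j)}\quad\text{for }k_{j-1}<t\le k_j,\qquad 0=k_0<k_1<\dots<k_q<k_{q+1}=n,$$
where each $\{\mathbb X^{(j)}_t\}$ is stationary and $n\ge3$. The number of changes, their locations and the regimes may depend on $n$. Put $L_j=\min(k_j-k_{j-1},k_{j+1}-k_j)$.

Let $\Theta\subset\mathbb R^p$ be compact, let $B$ be the open unit ball of a norm on the complex vector space $\mathbb C^p$, and put $U=\Theta+B$. The norm may be scaled so that $U$ is a thin neighbourhood of $\Theta$. The estimating function $H(x,\theta)\in\mathbb C^d$ is defined for $\theta\in U$. With $\|\cdot\|$ the Euclidean norm, let
$$h_j(\theta)=EH(\mathbb X_1^{(j)},\theta),\qquad g_j=h_{j+1}-h_j,\qquad \Delta_j=\max_{\theta\in\Theta}\|g_j(\theta)\|.$$
Thus $\Delta_j$ is the signal available to an oracle that picks the best real inspection parameter separately for each change.

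**Assumption 2.1.** Each $g_j$ is holomorphic on $U$ and satisfies $\|g_j\|\le b$ there.

For $k_{j-1}<t\le k_j$ write $\varepsilon_t(\theta)=H(\mathbb X_t,\theta)-h_j(\theta)$. For an interval $I$ of time points, let $S_I(\theta)=\sum_{t\in I}\varepsilon_t(\theta)$.

**Assumption 2.2.** There are $\sigma\ge b/\sqrt n$, an integer $G_0\ge1$ and $\pi_n\ge0$ with the following properties.

(a) For each fixed $\theta\in U$, with probability at least $1-\pi_n$, all intervals $I$ contained in a single segment satisfy
$$\|S_I(\theta)\|\le\sigma\sqrt{\max(|I|,G_0)\log n}.$$

(b) Every interval $I'$ contained in a single segment satisfies
$$E\sup_{\theta\in U}\max_{I\subset I'}\|S_I(\theta)\|^2\le\sigma^2|I'|.$$

For inspection parameters $\tilde\theta_1,\dots,\tilde\theta_K\in U$, a bandwidth $G$ and $G\le k\le n-G$, define
$$T(k,G)=\max_{1\le l\le K}\frac1{\sqrt G}\Big\|\sum_{t=k+1}^{k+G}H(\mathbb X_t,\tilde\theta_l)-\sum_{t=k-G+1}^{k}H(\mathbb X_t,\tilde\theta_l)\Big\|.\tag{2.1}$$
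The corresponding *window* is $(k-G,k+G]$. It *contains* the change point $k_j$ if $|k-k_j|<G$.

### 2.2 Segmentation Algorithm

Bandwidths are merged from the bottom up, in the manner of Messer et al. (2014) and Pilliat et al. (2023).

1. For $G\in\{G_0,2G_0,4G_0,\dots\}$ and all $k$, call the window significant if $T(k,G)>27\sigma\sqrt{\log n}$.
2. Go through the significant windows in order of increasing $G$. Select a window if it is disjoint from all windows selected before. Let $\hat q$ be the number of selected windows.
3. For a selected window, let $l$ attain the maximum in (2.1) and put $Y_t=H(\mathbb X_t,\tilde\theta_l)$. Let $\bar Y_-$ and $\bar Y_+$ be the averages of $Y_t$ over $(k-2G,k-G]$ and $(k+G,k+2G]$. Estimate the change point by
$$\operatorname*{arg\,min}_{k-G\le v\le k+G}\ \sum_{t=k-G+1}^{v}\|Y_t-\bar Y_-\|^2+\sum_{t=v+1}^{k+G}\|Y_t-\bar Y_+\|^2 .$$
If one of the two outer intervals leaves the sample, use $k$ instead.

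The algorithm needs $nK$ evaluations of $H$ and $O(dKn\log n)$ further operations. It never solves an estimating equation.

### 2.3 Examples

**Identifiable models.** Suppose $h_j$ has a zero $\theta_j\in\Theta$ and $\|h_j(\theta)\|\ge\lambda\|\theta-\theta_j\|$ on $\Theta$. Then
$$\Delta_j\ge\|g_j(\theta_j)\|=\|h_{j+1}(\theta_j)\|\ge\lambda\|\theta_{j+1}-\theta_j\|.$$
Hence $\Delta_j$ dominates the change in the best approximating parameter, which is the signal of the MOSUM-Wald statistic.

**Regression, robust location and Poisson autoregression.** The three main examples of Kirch and Reckruehm (2024) are analytic. The least squares estimating function is affine in $\theta$. The median-like function $\arctan(\theta-x)$ is holomorphic and uniformly bounded on $|\operatorname{Im}\theta|\le1/2$. The INARCH(1) score has the denominator $\theta_1+\theta_2X_{t-1}$, so it is holomorphic on $\{\operatorname{Re}\theta_1,\operatorname{Re}\theta_2>c>0\}$ and bounded there by $C(1+X_t+X_{t-1})$.

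**Neural networks and other non-convex models.** Let $\Theta$ be convex and $h_j=\nabla R_j$, where $R_j$ is the expected loss in regime $j$. Let $\theta_j$ be any minimizer of $R_j$ on $\Theta$. The mean value theorem for $R_{j+1}-R_j$ gives
$$\Delta_j\,\|\theta_{j+1}-\theta_j\|\ge\big[R_{j+1}(\theta_j)-R_{j+1}(\theta_{j+1})\big]+\big[R_j(\theta_{j+1})-R_j(\theta_j)\big].$$
So $\Delta_j$ is bounded below by the excess risk of using the wrong regime's model, however many local or global minima there are. Networks of any fixed depth with tanh or logistic activation and bounded inputs extend holomorphically to a common neighbourhood $U$, by compactness.

## 3 Consistency of the Segmentation Procedure

### 3.1 Detectability

Fix an integer $J\ge1$ and a number $\Lambda\ge1$. The first controls the loss of signal and the second the probability of missing a change. We consider two designs, both independent of the data.

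**Independent design.** Put
$$V=\sup_{1/2\le r\le1}\frac{\operatorname{vol}(\Theta+rB)}{\operatorname{vol}(rB)},\qquad K=\lceil44\,VJ\Lambda\rceil .$$
Independently for $l=1,\dots,K$, draw $R_l$ uniformly from $(1/2,1)$ and then $\tilde\theta_l$ uniformly from $\Theta+R_lB$.

**Stratified design.** Let $B$ contain the Euclidean ball of radius $\rho$. Tile $\mathbb C^p=\mathbb R^{2p}$ by cubes of side $c_0\rho J^{-1}\Lambda^{-1/(2p+2)}$, where $c_0>0$ is a small constant depending only on $p$. Draw one uniform point from each cube contained in $U$, independently. This gives
$$K\le \operatorname{vol}(U)\,(c_0\rho)^{-2p}\,J^{2p}\Lambda^{p/(p+1)} .$$

**Theorem 3.1.** *Let $g:U\to\mathbb C^d$ be holomorphic with $\|g\|\le b$, and put $\Delta=\max_\Theta\|g\|$. Let $0<\tau<\Delta$ satisfy*
$$\log(b/\tau)\le e^J\log(\Delta/\tau).\tag{3.1}$$
*Then, for either design,*
$$P\Big(\max_{l\le K}\|g(\tilde\theta_l)\|\le\tau\Big)\le e^{-\Lambda}.$$

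On the real line, a bounded analytic function of height $\Delta$ can be concentrated on an interval of length about $1/\log(1/\Delta)$. In the complex domain, the maximum principle forces the set $\{\|g\|>\Delta/2\}$ to reach the boundary of $U$. Along a channel of width $w$ the function must grow like $\exp(e^{c/w})$. Boundedness therefore requires $w\gtrsim1/\log\log(1/\Delta)$, which is the source of the iterated logarithm.

**Remark 3.1.** The dimension affects the size of the independent design only through $V$. If $\Theta$ is a box with half-lengths $\ell_i$ and $B$ is a polydisc with radii $\rho_i$, then $V\le\prod_i(1+3\ell_i/\rho_i)$. This bound can be exponential in $p$, but it stays bounded whenever $\sum_i\ell_i/\rho_i$ does.

### 3.2 Consistency and Localization Rates

Call $k_j$ *isolated* if some selected window contains $k_j$ and no other change point. In that case $\hat k_j$ denotes the estimator from this window.

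**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, use either design, and put $\eta=e^{-J}$. Consider the condition*
$$L_j\ge4G_0,\qquad \Delta_j\ge85\,\sigma\,n^{\eta}\sqrt{\frac{\log n}{L_j}} .\tag{3.2}$$

*(a) With probability at least $1-K\pi_n$, every selected window contains a change point. In particular $\hat q\le q$.*

*(b) If $k_j$ satisfies (3.2), then for every $x>0$,*
$$P\Big(k_j\text{ is isolated and }|\hat k_j-k_j|<x\,\frac{\sigma^2n^{2\eta}}{\Delta_j^2}\Big)\ge1-e^{-\Lambda}-K\pi_n-\frac{72}{x}.$$

*(c) If all change points satisfy (3.2), then*
$$P(\hat q=q\text{ and all change points are isolated})\ge1-qe^{-\Lambda}-K\pi_n.$$

Part (b) makes no assumption on the sizes of the other changes. Since $n^\eta\le e$ for $J\ge\log\log n$, we obtain the upper bounds announced in the introduction.

**Corollary 3.3.** *Let Assumptions 2.1 and 2.2 hold. Suppose $q\le\bar q$ and all $L_j\ge4G_0$. For $0<\delta\le1/e$ put $\Lambda=\log(\bar q/\delta)$. In each of the following cases there is a design of the stated size with $P(\hat q=q)\ge1-\delta-K\pi_n$. The constant $C$ depends only on $\Theta$ and $B$.*

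*(a) If all $\Delta_j\ge85e\,\sigma\sqrt{\log n/L_j}$, then, with $J=\lceil\log\log n\rceil$,*
$$K\le C\min\big\{J\Lambda,\ J^{2p}\Lambda^{p/(p+1)}\big\}.$$
*The localization error in Theorem 3.2(b) is then of order $\sigma^2/\Delta_j^2$.*

*(b) If all $\Delta_j\ge85\,\sigma n^\eta\sqrt{\log n/L_j}$ for some $0<\eta<1$, the same bound on $K$ holds with $J=\lceil\log(1/\eta)\rceil$.*

One can always take $\bar q=n$. The framework contains the Gaussian mean change model, with $H(x,\theta)=x-\theta$. The signal condition and the localization rate in (a) are therefore minimax optimal up to constants (Wang et al., 2020).

## 4 Regularity Conditions for Analytic Estimating Functions

In this section $p,d,\Theta$ and $B$ are fixed.

**Regularity Condition 4.1.** The function $H$ is measurable, and $H(x,\cdot)$ is holomorphic on $U'=\Theta+2B$ for every $x$. Every regime is strongly mixing with coefficients at most $\alpha(\cdot)$. One of the following holds uniformly in $n$, $j$ and $\theta\in U'$.

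- (P) $E\|H(\mathbb X_1^{(j)},\theta)\|^{2+\nu}\le C$ and $\alpha(m)\le Cm^{-\beta}$, where $\nu>0$ and $\beta>1+2/\nu$.
- (E) $E\exp(c\|H(\mathbb X_1^{(j)},\theta)\|)\le C$ and $\alpha(m)\le Ce^{-cm}$.

The exponents in (P) are those used by Kirch and Reckruehm (2024). Nothing is assumed about the dependence between different regimes.

**Theorem 4.1.** *Let Regularity Condition 4.1 hold. Under (P) put*
$$G_0=\lceil n^{2/\gamma}\log^3n\rceil,\qquad \gamma=\frac{(\beta+1)(2+\nu)}{\beta+2+\nu}>2,$$
*and under (E) put $G_0=\lceil\log^6n\rceil$. If all segments have length at least $G_0$, then Assumptions 2.1 and 2.2 hold with $b,\sigma=O(1)$ and $\pi_n=O(\log^{-3}n)$.*

In particular, $K\pi_n\to0$ in Corollary 3.3 for fixed $\delta,\eta$ and $\bar q\le n$.

If $H$ can only be evaluated at real arguments, each complex evaluation can be imitated along a real line.

**Proposition 4.2.** *In the setting of Theorem 4.1, let $B$ be invariant under complex conjugation, and construct the design with $B/9$ in place of $B$. Then each $H(\cdot,\tilde\theta_l)$ can be replaced by a linear combination of evaluations at $\lceil\log n\rceil$ real points of $U$, such that Theorem 3.2 remains valid with different constants.*

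For boundedly many changes, $O(\log n\log\log n)$ real inspection parameters thus suffice in every fixed dimension.

## 5 Lower Bounds on the Number of Inspection Parameters

A *$K$-query procedure* chooses $\tilde\theta_1\in U$, receives the whole series $(H(\mathbb X_t,\tilde\theta_1))_{t\le n}$, chooses $\tilde\theta_2\in U$ in the light of it, and so on. After at most $K$ queries it returns $\hat q$. It may randomize, and it may process the answers in any way. This covers MOSUM-score statistics with arbitrary weighting and pruning, as well as recursive choices of inspection parameters. Evaluations used for fitting count as queries.

We use $\Theta=[-1,1]^p$, the unit polydisc $B$, and
$$H(\mathbb X_t,\theta)=\sum_{\mathbf a\in\mathbb N_0^p}X_{t,\mathbf a}\,(\theta/4)^{\mathbf a},\tag{5.1}$$
where the $X_{t,\mathbf a}$ are independent real normal variables with variance one and piecewise constant means. The centred part of (5.1) satisfies condition (E), and in all models below $|g_j|\le2$ on $U$. The results of Section 3 therefore apply to these models.

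**Theorem 5.1.** *There are $c>0$ and $n_0$, depending only on $p$ and, in (c), on $\kappa$, with the following property. Let $n\ge n_0$ and $K\ge1$. In each case below, every $K$-query procedure has $P(\hat q\ne q)\ge0.4$ in some model (5.1) of the stated kind.*

*(a) Let $K\le(\log\log n)/200$ and $\eta=e^{-100K}/16$. The model has at most one change, located at $\lfloor n/2\rfloor$ and of size $n^{-1/2+\eta}$.*

*For $p=1$ the conclusion also holds with a model of the following kind. There are at most $10K$ changes, with spacing at least $\lfloor n/(20K)\rfloor$. All $h_j$ have slope between $1/2$ and $3/2$ on $\Theta$. The zeros of consecutive $h_j$ differ by at least $\frac23n^{-1/2+\eta}$.*

*(b) Let all queries be real and $K\le c(\log n/\log\log n)^{p/(p+1)}$. The model has at most one change, located at $\lfloor n/2\rfloor$ and of size at least $n^{-1/2+cK^{-1/p}}$.*

*(c) Let $0<\kappa<1/3$, $\bar q\le n^{1-3\kappa}$ and $K\le c(\log\bar q)^{p/(p+1)}$. The model has at most $\bar q$ changes, all of size $n^{-\kappa}$, with spacing at least $\lfloor n/(\bar q+1)\rfloor$.*

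In (a) and (b) the change exceeds $n^{-1/2}$ by more than any power of $\log n$. In (c) the changes are polynomially above the detection boundary. Together with Corollary 3.3, this proves the table in the introduction. The second half of (a) shows that the obstruction also occurs for changes in a well-identified parameter.

**Remark 5.1.** For any fixed set of $K$ real or complex inspection parameters, there is a change of size at least $\exp(-C_pK^{1/p})$ that leaves the law of all answers unchanged. A non-random design therefore needs order $(\log n)^p$ points even for changes of size $n^{-\kappa}$.

## 6 Conclusion

For analytic estimating functions, the detectability problem of the MOSUM-score procedure can be solved without estimating anything. A few random complex inspection parameters retain the signal of the best real one for every change. With $K$ of them, the gap between the exponent of the detection rate and its optimal value decays exponentially in $K$. With real ones it cannot decay faster than $K^{-1/p}$.

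Some questions remain open. For many changes that all lie at the detection boundary, our upper and lower bounds differ by a power of $\log\log n$. For real designs and boundedly many changes, the exponent of $\log n$ is only located between $p/(p+1)$ and $1$. The lower bounds are worst-case statements about access through $H$, and special models may need fewer inspection parameters. Finally, we have treated $\sigma$ as known and have not optimized constants, so the calibration for small samples needs separate study.

# Appendix

## A Proofs of Section 3.1

We use that $\log\|g\|$ is plurisubharmonic when $g$ is holomorphic.

**Proof of Theorem 3.1 for the independent design.** Choose $u\in\Theta$ with $\|g(u)\|=\Delta$ and fix $\xi\in B$. The function
$$v(z)=\max\{0,\log(\|g(u+z\xi)\|/\tau)\}$$
is continuous and subharmonic on the unit disc. It satisfies $v(0)=\log(\Delta/\tau)$ and $v\le\log(b/\tau)$. We bound the area of $\{v>0\}$ from below by a doubling argument of Domar's type.

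For $i=1,\dots,J$ let $r_i=\frac12+\frac{2i-1}{4J}$ and $m_i=\max_{|z|\le r_i}v$. Put $m_{J+1}=\log(b/\tau)$. By the maximum principle, $m_i=v(z_i)$ for some $z_i$ with $|z_i|=r_i$. The open discs $D_i$ with centres $z_i$ and radius $1/(4J)$ are disjoint and lie in $\{1/2<|z|<1\}$. Moreover $v\le m_{i+1}$ on $D_i$.

Let $f_i$ be the fraction of $D_i$ on which $v>0$. The sub-mean value inequality gives $m_i\le f_im_{i+1}$. By (3.1),
$$\prod_{i=1}^Jf_i\ge\frac{m_1}{m_{J+1}}\ge e^{-J}.$$
The inequality of arithmetic and geometric means yields $\sum_if_i\ge J/e$. So the part of $\{v>0\}$ in the annulus has area at least $\pi/(16eJ)$.

Let $R$ be uniform on $(1/2,1)$ and $\phi$ uniform on $(0,2\pi)$. Then $Re^{\mathrm i\phi}$ has density at least $1/\pi$ on the annulus, and hence
$$P\big(\|g(u+Re^{\mathrm i\phi}\xi)\|>\tau\big)\ge\frac1{16eJ}\ge\frac1{44J}.$$

Now average over $\xi$ uniform on $B$. Given $R$, the point $u+Re^{\mathrm i\phi}\xi$ is uniform on $u+RB$. This set occupies at least a fraction $1/V$ of $\Theta+RB$. Thus $P(\|g(\tilde\theta_l)\|>\tau)\ge1/(44VJ)$, and all $K$ draws fail with probability at most $\exp(-K/(44VJ))\le e^{-\Lambda}$. ∎

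For the stratified design, let $\mathbb B_r$ be the Euclidean ball of radius $r$ about the origin in $\mathbb C^p$. In the rest of this section, constants depend only on $p$. We use the following result (Hörmander, 1990, Section 4.4): if $\psi<1$ is plurisubharmonic on $\mathbb B_1$ and $\psi(0)=0$, then $\int_{\mathbb B_{1/2}}e^{-\psi}\le C$.

It implies that every plurisubharmonic $\psi$ on $\mathbb B_1$ for which the average of $|\psi|$ is at most one satisfies
$$\int_{\mathbb B_{1/8}}e^{-c\psi}\le C.\tag{A.1}$$
Indeed, $\psi\le4^{2p}$ on $\mathbb B_{3/4}$ by the sub-mean value inequality, and $\psi(z_1)\ge-8^{2p}$ for some $z_1\in\mathbb B_{1/8}$. Apply the quoted result to $c(\psi-\psi(z_1))$ on the ball of radius $1/2$ about $z_1$.

**Lemma A.1.** *There are $c_1,h_0>0$ with the following property. Let $\varphi\le1$ be plurisubharmonic on $\mathbb B_1$ with $\varphi(0)\ge1/e$. In any grid of cubes of side $h\le h_0$, at least $c_1h^{-2p}$ cubes $Q\subset\mathbb B_1$ satisfy*
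$$\operatorname{vol}(Q\cap\{\varphi\le0\})\le\exp(-c_1h^{-2})\operatorname{vol}(Q).$$

**Proof.** *Step 1: approximation by affine functions.* The average of $\varphi$ over each $\mathbb B_r$, $r\le1$, is at least $1/e$. Since $\varphi\le1$, we get $\int_{\mathbb B_1}|\varphi|\le C$. The Riesz measure of $\varphi$, restricted to $\mathbb B_{3/4}$, is therefore a measure $\mu$ of mass at most $C$. On $\mathbb B_{3/4}$ we have $\varphi=u+N*\mu$, where $N$ is the fundamental solution of the Laplacian on $\mathbb R^{2p}$ and $u$ is harmonic with bounded $L^1$ norm. In particular $|D^2u|\le C$ on $\mathbb B_{2/3}$.

Let $\chi_h$ be a radial mollifier supported in $\mathbb B_h$, and put $N_h=N*\chi_h$ and $\Phi=N_h*\mu$. Then $N_h=N$ outside $\mathbb B_h$. By scaling,
$$\int|N-N_h|\le Ch^2,\qquad |D^3N_h(z)|\le C(h+|z|)^{-2p-1}.\tag{A.2}$$
The second derivatives of $\Phi$ are second-order Riesz transforms of $\chi_h*\mu$. The weak $(1,1)$ inequality (Stein, 1970, Chapters II and III) gives $\operatorname{vol}\{|D^2\Phi|>t\}\le C/t$.

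For a cube $Q\subset\mathbb B_{1/2}$ with centre $a$, put
$$w_Q=h\int(h+|a-y|)^{-2p-1}\,d\mu(y).$$
Summation over the grid gives $\sum_Qh^{2p}w_Q\le C$. For $t\ge1$, call $Q$ *regular* if $w_Q\le t$ and $|D^2\Phi|\le t$ somewhere in $Q$. The irregular cubes have total volume at most $C/t$. Fix $t$ so that they cover at most $1/20$ of $\mathbb B_{1/2}$.

Let $B_Q$ be the ball about $a$ of radius $4\sqrt{2p}\,h$, so that $Q$ lies in the closure of the concentric ball $\frac18B_Q$. Let $Q$ be regular. By (A.2), $|D^3\Phi|\le Cw_Q/h$ on $B_Q$, and so $|D^2\Phi|\le C$ there. Also by (A.2), the average of $|N*\mu-\Phi|$ over $B_Q$ is at most $Ch^2w_Q$. Let $\ell$ be the first-order Taylor polynomial of $u+\Phi$ at $a$. Then
$$\frac1{\operatorname{vol}(B_Q)}\int_{B_Q}|\varphi-\ell|\le Ch^2.\tag{A.3}$$

*Step 2: cubes on which $\ell$ is positive.* The cubes inside $\mathbb B_{1/2}$ cover all but a fraction $Ch$ of this ball. Those on which $\varphi$ has average at least $1/4$ cover a fraction at least $1/e-1/4-Ch\ge1/10$. So regular cubes with this property cover at least $1/20$ of the ball. Fix one of them.

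By (A.3), $\ell(a)\ge1/4-Ch^2$. By (A.3), the bound $\varphi\le1$ and the mean value property of $\ell$, we have $\ell\le1+Ch^2$ on the closure of $\frac12B_Q$. For $z\in Q$ the point $z'=a-4(z-a)$ lies in that set. Therefore, for small $h$,
$$\ell(z)=\frac{5\ell(a)-\ell(z')}4\ge\frac1{16}-Ch^2\ge\frac1{32}.$$

*Step 3: the exceptional set.* Real affine functions are pluriharmonic, so $\varphi-\ell$ is plurisubharmonic. It is at most $-1/32$ on $Q\cap\{\varphi\le0\}$. By (A.3) we can apply (A.1) to $(\varphi-\ell)/(Ch^2)$ on the rescaled ball $B_Q$. Markov's inequality bounds the relative volume of $Q\cap\{\varphi\le0\}$ by $C\exp(-ch^{-2})$. This proves the lemma for small $h_0$ and $c_1$. ∎

**Proof of Theorem 3.1 for the stratified design.** Let $v=\log(\|g\|/\tau)$. For $0\le i<J$ let $m_i$ be its maximum over $\Theta+(i/J)\bar B$, and put $m_J=\log(b/\tau)$. Then $0<m_0\le\dots\le m_J\le e^Jm_0$. Hence $m_{i+1}\le em_i$ for some $i<J$.

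Let $z_0$ attain $m_i$. The Euclidean ball of radius $\rho/J$ about $z_0$ lies in $\Theta+((i+1)/J)B$. On this ball $\varphi=v/m_{i+1}$ satisfies $\varphi\le1$ and $\varphi(z_0)\ge1/e$. After rescaling the ball to $\mathbb B_1$, the cubes of the design have side $h=c_0\Lambda^{-1/(2p+2)}$. By Lemma A.1 and independence, all design points fail with probability at most
$$\exp(-c_1^2h^{-2p-2})\le e^{-\Lambda},$$
provided $c_0$ is small enough. ∎

## B Proofs of Section 3.2

**Proof of Theorem 3.2.** Put $w=\sigma\sqrt{\log n}$ and $\tilde\Delta_j=\max_l\|g_j(\tilde\theta_l)\|$.

*The design.* Let $k_j$ satisfy (3.2), and take $\tau=n^{-\eta}\Delta_j$. Then $\tau\ge85w/\sqrt{L_j}$ and $b\le\sigma\sqrt n$, so
$$\log(b/\tau)\le\log n=e^J\log(\Delta_j/\tau).$$
By Theorem 3.1, with probability at least $1-e^{-\Lambda}$,
$$\tilde\Delta_j>n^{-\eta}\Delta_j\ge85w/\sqrt{L_j}.\tag{B.1}$$
Condition on the design from now on. The event $\mathcal E$ that Assumption 2.2(a) holds at all $K$ inspection parameters has probability at least $1-K\pi_n$. We work on $\mathcal E$.

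*Detection.* A window without a change point has $T(k,G)\le2w$ and is not significant. This proves (a). If a window contains $k_j$ and no other change point, its noise splits into three sums within segments. The vector in (2.1), including the factor $G^{-1/2}$, then equals
$$a\,g_j(\tilde\theta_l)+e_l,\qquad a=\frac{G-|k-k_j|}{\sqrt G},\qquad\|e_l\|\le3w.\tag{B.2}$$

Assume (B.1). Let $G_j$ be the largest bandwidth not exceeding $L_j/4$, so that $G_j>L_j/8$. Then
$$T(k_j,G_j)>(85/\sqrt8-3)w>27w.$$
Thus the window $(k_j-G_j,k_j+G_j]$ is selected, or it meets a selected window of bandwidth at most $G_j$. In both cases some selected window $(k-G,k+G]$ with $G\le G_j$ lies in $(k_j-3G_j,k_j+3G_j]$. By (a) it contains a change point, which can only be $k_j$. So $k_j$ is isolated. Since selected windows are disjoint, a union bound over (B.1) proves (c).

*Localization.* Let $l$ be the maximizing index for this window and put $s=\|g_j(\tilde\theta_l)\|$. By (B.2), $as\ge24w$ and $a\tilde\Delta_j\le as+6w$. Since $a\le\sqrt G$,
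$$s\ge\tfrac45\tilde\Delta_j,\qquad w/\sqrt G\le s/24.$$
The two outer intervals lie in segments $j$ and $j+1$, respectively. Hence $\bar Y_-$ and $\bar Y_+$ are within $s/24$ of $h_j(\tilde\theta_l)$ and $h_{j+1}(\tilde\theta_l)$.

Suppose $\hat k_j=k_j+r$ with $r\ge1$, and put $I=(k_j,k_j+r]$. Comparing the criterion at $\hat k_j$ and at $k_j$ gives
$$0\ge\sum_{t\in I}\big(\|Y_t-\bar Y_-\|^2-\|Y_t-\bar Y_+\|^2\big)\ge\tfrac{11}{12}rs^2-\tfrac{13}{6}s\,\|S_I(\tilde\theta_l)\|.$$
Therefore $\sup_U\|S_I\|\ge\frac{11}{26}rs\ge r\tilde\Delta_j/3$.

Let $r_0=x\sigma^2/\tilde\Delta_j^2$. Split $r\ge r_0$ into the ranges $2^ir_0\le r<2^{i+1}r_0$. By Assumption 2.2(b), the last inequality holds for some such $r$ with probability at most
$$\sum_{i\ge0}\frac{9\sigma^22^{i+1}r_0}{4^ir_0^2\tilde\Delta_j^2}=\frac{36}x.$$
The case $\hat k_j<k_j$ is symmetric. Together with (B.1), this proves (b). ∎

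## C Proofs of Section 4

We use Theorems 3.1 and 6.2 of Rio (2017). Let $Z_t$ be real, centred and strongly mixing, with partial sums $W_k$. Let $Q$ bound the upper quantile functions of the $|Z_t|$. Let $\alpha^{-1}$ be the generalized inverse of the mixing coefficients, put $R=\alpha^{-1}Q$, and let $s_m^2=\sum_{t,t'\le m}|\operatorname{Cov}(Z_t,Z_{t'})|$. Together with the covariance inequality in Chapter 1 of that book, the theorems give
$$s_m^2+E\max_{k\le m}W_k^2\le Cm\int_0^1\alpha^{-1}(u)Q^2(u)\,du\tag{C.1}$$
and, for $\lambda>0$ and $r\ge1$,
$$P\Big(\max_{k\le m}|W_k|\ge4\lambda\Big)\le4\Big(1+\frac{\lambda^2}{rs_m^2}\Big)^{-r/2}+\frac{4m}\lambda\int_0^{R^{-1}(\lambda/r)}Q(u)\,du.\tag{C.2}$$

**Proof of Theorem 4.1.** If $F$ is holomorphic on $U'$ and $\theta\in U$, then $F(\theta)$ is the average of $F$ over $\theta+B$. Consequently
$$\sup_U\|F\|^2\le\operatorname{vol}(B)^{-1}\int_{U'}\|F\|^2.\tag{C.3}$$
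Applied to $H(\mathbb X_1^{(j)},\cdot)$, this gives an integrable envelope on $U$. Assumption 2.1 follows.

Apply (C.1) to the $2d$ real coordinates of $\varepsilon_t(\theta)$. The integral there is bounded uniformly in $\theta\in U'$; under (P) this is because $1/\beta+2/(2+\nu)<1$. Together with (C.3) for $F=S_I$, this proves Assumption 2.2(b).

For (a), consider a segment of length $n_j$ and the bandwidths $G=2^iG_0\le n_j$. There are at most $2n_j/G$ blocks of length at most $3G$ such that every subinterval of length at most $2G$ lies in one of them. Every subinterval $I$ has a bandwidth with $|I|\le2G$ and $G\le\max(|I|,G_0)$. It therefore suffices to bound the partial sums in all these blocks by $C\sqrt{G\log n}$.

Use (C.2) with $r=8\log n$ and $\lambda=C_1\sqrt{G\log n}$. For large $C_1$ the first term is at most $4n^{-4}$, and there are at most $4n$ blocks in total.

Under (P), $Q(u)\le Cu^{-1/(2+\nu)}$ and $\alpha^{-1}(u)\le Cu^{-1/\beta}$. The second term is then at most $CGr^{-1}(r/\lambda)^\gamma$. Its sum over all blocks is at most
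$$Cn(\log n)^{\gamma/2-1}G_0^{-\gamma/2}\le C(\log n)^{-\gamma-1}.$$

Under (E), both $Q(u)$ and $\alpha^{-1}(u)$ are at most $C\log(e/u)$. The second term is at most $CG\exp(-c\sqrt{\lambda/r})\le CG\exp(-c\log^{5/4}n)$. Its sum is smaller than any power of $1/n$. ∎

**Proof of Proposition 4.2.** Let $\tilde\theta\in\Theta+B/9$, and put $\theta(\zeta)=\operatorname{Re}\tilde\theta+\zeta\operatorname{Im}\tilde\theta$. Since $B$ is invariant under conjugation, $\theta(\zeta)\in U$ for $|\zeta|\le8$.

Take $m=\lceil\log n\rceil$ distinct nodes in $[-1,1]$, and let $\omega$ be the monic polynomial with these zeros. Interpolate $\zeta\mapsto H(x,\theta(\zeta))$ at the nodes, and let $H^\sharp(x,\tilde\theta)$ be the value of the interpolating polynomial at $\zeta=\mathrm i$. This uses only real arguments of $H$. Hermite's formula gives
$$H(x,\tilde\theta)-H^\sharp(x,\tilde\theta)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=8}\frac{\omega(\mathrm i)\,H(x,\theta(\zeta))}{\omega(\zeta)(\zeta-\mathrm i)}\,d\zeta .$$
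The right-hand side integrates $H(x,\cdot)$ against a complex measure on $U$ that does not depend on $x$. Its total variation is at most $\frac87(\sqrt2/7)^m\le1/n$.

By Jensen's inequality, $H^\sharp$ satisfies the moment bound in (P) or (E) with different constants. Assumption 2.2(a) follows for $H^\sharp$ as above, and (b) holds with $2\sigma$. The jumps in the mean of $H^\sharp$ differ from $g_j(\tilde\theta)$ by at most $b/n\le\sigma/\sqrt n$. So (B.1) persists up to a constant factor, and the rest of Appendix B applies to $H^\sharp$. ∎

## D Proofs of Section 5

For an entire function $f=\sum f_{\mathbf a}\theta^{\mathbf a}$ put
$$\|f\|_*^2=\sum16^{|\mathbf a|}|f_{\mathbf a}|^2,\qquad [f]=\sum4^{|\mathbf a|}|f_{\mathbf a}|.$$
The norm $[\,\cdot\,]$ is submultiplicative and dominates both $\|f\|_*$ and $\sup_U|f|$.

Call $f$ real if its coefficients are real, and identify it with the vector $(4^{|\mathbf a|}f_{\mathbf a})\in\ell^2$. Then $EH(\mathbb X_t,\cdot)=f_t$ in (5.1) means that $\mathbb X_t$ is $f_t$ plus standard Gaussian noise.

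For a finite set $S\subset U$, let $\Pi_S$ be the orthogonal projection onto the span of the real and imaginary parts of the vectors $((\theta/4)^{\mathbf a})_{\mathbf a}$, $\theta\in S$. Querying $S$ reveals exactly $\Pi_S\mathbb X_t$, $t\le n$. If two real functions $f$ and $\tilde f$ agree on $S$, then
$$\|\Pi_Sf\|_*=\|\Pi_S\tilde f\|_*\le[\tilde f].\tag{D.1}$$

The *transcript* of a procedure consists of its internal randomness and all answers. Orthonormalize the queried directions in the order in which they occur. Given the past, each new direction $e$ is fixed and orthogonal to the earlier ones. The new coordinates are therefore independent $N(\langle f_t,e\rangle,1)$ variables.

Let $S$ be the random set of all queries. It follows that the likelihood of the transcript, relative to $f_t\equiv0$, is
$$\prod_t\exp\big(\langle\Pi_Sf_t,\Pi_S\mathbb X_t\rangle-\tfrac12\|\Pi_Sf_t\|_*^2\big).\tag{D.2}$$
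It also follows that $E\|\Pi_S(\mathbb X_t-f_t)\|_*^2\le2K$, and that the Kullback–Leibler divergence between the transcripts under $(f_t)$ and $(f'_t)$ is $\frac12E_f\sum_t\|\Pi_S(f_t-f'_t)\|_*^2$.

**Lemma D.1.** *Let $C_1,\dots,C_N$ be disjoint sets with $N\ge10K$. Let $\psi_1,\dots,\psi_N$ be real entire functions. Suppose $\|\Pi_S\psi_j\|_*\le\epsilon$ for every set $S$ of at most $K$ permitted queries outside $C_j$. Let $P_0$ be any model (5.1), and let $P_j$ arise from it by adding $\psi_j$ to the mean at some fixed set of times. Then every event $A$ determined by the transcript satisfies*
$$\min_{1\le j\le N}P_j(A)\le P_0(A)+\tfrac1{10}+\tfrac12\epsilon\sqrt n .$$

**Proof.** Let $F_j$ be the event that some query lies in $C_j$. Since $\sum_jP_0(F_j)\le K$, there is a $j$ with $P_0(F_j)\le1/10$. Stop the procedure just before its first query in $C_j$. The event $A\cup F_j$ is determined by the stopped transcript. The divergence between the laws of this transcript under $P_0$ and $P_j$ is at most $n\epsilon^2/2$. Pinsker's inequality gives $P_j(A)\le P_0(A\cup F_j)+\epsilon\sqrt n/2$. ∎

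We apply the lemma when each $P_j$ has exactly one more change than $P_0$, with $A$ the event that $\hat q$ equals this larger number. If $\epsilon\sqrt n\to0$, one of the error probabilities is at least $0.45-o(1)$.

**Proof of Theorem 5.1(a).** Following Newman (1976), consider the entire function
$$F(w)=\int_0^\infty e^{wt}t^{-t}\,dt .$$
It satisfies $F(0)\ge1$ and
$$|F(w)|\le\exp(e^{\operatorname{Re}w}),\qquad |F(w)|\le\frac1{|\operatorname{Im}w|-\pi/2}\quad\text{if }|\operatorname{Im}w|>\frac\pi2 .$$
The first bound follows from $\max_t\{(x+1)t-t\log t\}=e^x$. For the second, let $\operatorname{Im}w>\pi/2$ and rotate the path of integration to $t=\mathrm iy$, $y>0$. The integrand is exponentially small on large quarter circles, and on the new path its modulus is $e^{-y(\operatorname{Im}w-\pi/2)}$. The other sign follows by conjugation.

Put $\lambda=100K$ and $f(z)=F(\mathrm i\lambda z)F(-\mathrm i\lambda z)/F(0)^2$. Then $f$ is real and $f(0)=1$. Furthermore:

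- $0\le f\le1$ and $|f'|\le C\lambda$ on $\mathbb R$;
- $|f(z)|\le\exp(2e^\lambda)$ if $|\operatorname{Im}z|\le1$;
- $|f(z)|\le1/e$ if $|\operatorname{Re}z|\ge4/\lambda$.

Let $\Delta=n^{-1/2+\eta}$ and $m=\lfloor2\eta\log n\rfloor$. The restriction on $K$ gives $\eta\log n\ge\sqrt{\log n}/16$. For $j=1,\dots,10K$ define
$$u_j=-\frac12+\frac{j-1/2}{10K},\qquad C_j=\{|\operatorname{Re}\theta_1-u_j|<5/\lambda\},\qquad\psi_j(\theta)=\Delta f(\theta_1-u_j)^m.$$
The sets $C_j$ are disjoint. We have $\max_\Theta|\psi_j|=\Delta$ and $\sup_U|\psi_j|\le\Delta\exp(2me^\lambda)\le\Delta n^{1/4}\le1$.

Let $S\subset U\setminus C_j$ have at most $K$ points. Let $s_1,s_2,\dots$ be the distinct values among their first coordinates and the conjugates of these. There are at most $2K$ of them. They lie inside the two rectangles
$$\{4/\lambda\le\pm(\operatorname{Re}\zeta-u_j)\le4,\ |\operatorname{Im}\zeta|\le2\},$$
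at distance at least $1/\lambda$ from the boundary $\Gamma$. This boundary has length at most $32$, and $|\psi_j|\le\Delta e^{-m}$ on it. The divided difference of $\psi_j$ at $s_1,\dots,s_{l+1}$ is therefore bounded by
$$\Big|\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\psi_j(\zeta)\,d\zeta}{\prod_{i\le l+1}(\zeta-s_i)}\Big|\le6\Delta e^{-m}\lambda^{l+1}.$$

The interpolating polynomial at these nodes is real, and $[\theta_1-s_i]\le6$. Newton's formula and (D.1) give
$$\sqrt n\,\|\Pi_S\psi_j\|_*\le2\sqrt n\,\Delta e^{-m}(6\lambda)^{2K}\le2e\,n^{-\eta}(600K)^{2K}.$$
This tends to zero uniformly in the permitted $K$. Apply Lemma D.1, where $P_0$ has mean zero and $P_j$ has mean $\psi_j$ for $t>\lfloor n/2\rfloor$. This proves the first assertion.

For the second, let $P_0$ have $10K$ segments of nearly equal length, with mean function $\theta-u_j$ on the $j$th. Let $P_j$ add $\psi_j$ on the second half of the $j$th segment. On $\mathbb R$ we have $|\psi_j'|\le C\Delta m\lambda\to0$. So $\theta-u_j+\psi_j(\theta)$ has slope in $[1/2,3/2]$ and takes the value $\Delta$ at $u_j$. Its zero lies between $2\Delta/3$ and $2\Delta$ to the left of $u_j$. Lemma D.1 applies again. ∎

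**Proof of Theorem 5.1(b).** Split $\Theta$ into $\lceil(10K)^{1/p}\rceil^p$ equal cubes. Let $u_j$ be their centres and $r$ half their side length. Let $C_j$ be the open real ball of radius $r$ about $u_j$. Put
$$D=\Big\lfloor\frac{\log n}8\Big\rfloor,\qquad\eta=\frac r{60\sqrt p},\qquad\Delta=n^{-1/2+\eta}.$$
With $T_D$ the Chebyshev polynomial, define
$$y_j(\theta)=1+\frac{r^2-\sum_i(\theta_i-u_{j,i})^2}{9p},\qquad\psi_j=\Delta\,\frac{T_D(y_j)}{T_D(y_j(u_j))}.$$

Then $\max_\Theta|\psi_j|=\Delta$. On $U$ we have $|y_j|\le3$, so $|\psi_j|\le\Delta7^D\le1$. Since $T_D(1+x)\ge\frac12e^{D\sqrt x}$ for $0\le x\le1$, the denominator is at least $n^{2\eta}/2$ for large $n$.

At real points of $U\setminus C_j$, the function $y_j$ takes values in $[0,1]$. Interpolate $T_D$ at the at most $K$ distinct values $y_j(s)$, $s\in S$. By Markov's inequality for polynomials, the divided differences of order $l$ are at most $D^{2l}$ in absolute value. Moreover $[y_j-y_j(s)]\le4$. Newton's formula and (D.1) give
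$$\sqrt n\,\|\Pi_S\psi_j\|_*\le2n^{-\eta}(4D^2)^K\le2n^{-\eta}(\log n)^{2K}.$$
As $\eta\ge c_pK^{-1/p}$, this tends to zero in the stated range of $K$ if $c$ is small. Conclude by Lemma D.1 as in (a). ∎

**Proof of Theorem 5.1(c) and Remark 5.1.** Let $D=\lfloor(2K)^{1/p}\rfloor$, and let $\mathcal P$ be the space of real polynomials of degree at most $D$ in each variable. Its dimension $(D+1)^p$ exceeds $2K$. Expansion in Chebyshev polynomials, together with $[T_l]\le9^l$, shows that
$$[Q]\le A^D\max_\Theta|Q|\quad\text{for }Q\in\mathcal P,\qquad A=36^p.$$
For every set $S$ of at most $K$ complex points, there is $Q_S\in\mathcal P$ that vanishes on $S$ and has $\max_\Theta|Q_S|=1$. The change $A^{-D}Q_S$ proves Remark 5.1.

Let $Q_1,\dots,Q_N$ be a net of the unit sphere of $(\mathcal P,\max_\Theta|\cdot|)$ with mesh $A^{-(1+6/\kappa)D}$. The usual volume bound allows
$$N\le\big(3A^{(1+6/\kappa)D}\big)^{(D+1)^p}\le\exp(CK^{1+1/p}).$$
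Hence $2N\le\bar q$ if $c$ is small.

Put $m=\lfloor\kappa\log n/(D\log A)\rfloor$. Since $D=o(\log n)$, we have $n^{\kappa/2}\le A^{Dm}\le n^\kappa$ for large $n$. The functions $\psi_i=n^{-\kappa}Q_i^m$ satisfy $\max_\Theta|\psi_i|=n^{-\kappa}$ and $\sup_U|\psi_i|\le1$.

Given $S$, choose $i=i(S)$ such that $Q_i$ is within the mesh of $Q_S$. On $S$ the function $\psi_i$ agrees with $n^{-\kappa}(Q_i-Q_S)^m$. By (D.1),
$$\|\Pi_S\psi_{i(S)}\|_*\le A^{-6Dm/\kappa}\le n^{-3}.\tag{D.3}$$

Split the sample into $2N+1$ stretches of nearly equal length. Let the mean be zero on the odd stretches and $\omega_i\psi_i$ on stretch $2i$, where $\omega$ is uniform on $\{0,1\}^N$. The number of changes is $2\sum_i\omega_i\le\bar q$.

The likelihood (D.2) factorizes over the stretches. So the $\omega_i$ are independent given the transcript. By (D.3), the posterior log-odds of $\omega_{i(S)}$ are bounded in absolute value by
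$$n^{-3}\sum_{t\le n}\|\Pi_S(\mathbb X_t-f_t)\|_*+2n^{-5}.$$
The expectation of this bound is at most $\sqrt{2K}\,n^{-2}+2n^{-5}$, which tends to zero. Thus, given the transcript, one summand of $\sum_i\omega_i$ is an asymptotically fair coin that is independent of the others. Every value of the sum has posterior probability at most $1/2+o_P(1)$. The error probability averaged over $\omega$ is therefore at least $1/2-o(1)$, and it is at least $0.4$ for some $\omega$. ∎
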